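# A composition theorem for the matrix-vector complexity of matrix functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank approximations and traces of a matrix function $f(A)$ are commonly computed with two nested loops. An outer algorithm requests matrix-vector products (matvecs) with $f(A)$, and an inner Krylov method builds each of them from matvecs with $A$. Krylov-aware methods merge the loops and are much faster in practice. We show that, for the matrix exponential, no method improves on the nested approach by more than logarithmic factors in the worst case. Any well-conditioned positive definite matrix $B$ can be hidden inside $\exp(\beta A)$, with $\|A\|_2\le1$, so that $N$ adaptive matvecs with $A$ can be simulated by $\widetilde O(N/\sqrt\beta)$ matvecs with $B$. Lower bounds for the outer loop are therefore multiplied by the cost of the inner loop. In sufficiently large dimension, it follows that a $(1+\varepsilon)$-optimal rank-$k$ approximation of $\exp(\beta A)$ in the Frobenius norm takes $\widetilde\Theta(\sqrt\beta\,k/\varepsilon^{1/3})$ matvecs, and that estimating $\operatorname{tr}\exp(\beta A)$ takes $\widetilde\Theta(\sqrt\beta/\varepsilon)$.

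**Key words.** Matrix functions, Low-rank approximation, Trace estimation, Krylov subspace methods, Query complexity

**MSC Classes.** 65F55, 65F60, 68Q17, 68W20

## 1 Introduction

Many computations with a large symmetric matrix $A$ concern a function $f(A)$ that is too expensive to form. The leading example is $\exp(\beta A)$. Its trace is the partition function of a quantum system or the Estrada index of a network, and its low-rank approximations give reduced models for parabolic equations.

The standard algorithms have two loops. Given matvecs with $f(A)$, Hutch++ estimates the trace of a positive semidefinite $f(A)$ from $O(1/\varepsilon)$ of them [17]. The method of Bakshi, Clarkson and Woodruff finds a $(1+\varepsilon)$-optimal rank-$k$ approximation from $\widetilde O(k/\varepsilon^{1/3})$ [1]. When $f(x)=e^{\beta x}$ and $\|A\|_2\le1$, each such product costs $\widetilde O(\sqrt\beta)$ matvecs with $A$ [21]. The total cost is the product of the costs of the two loops.

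A recent line of work avoids treating the inner loop as a black box. For operator monotone functions, that loop can be removed altogether [19, 20]. For other functions, Chen and Hallman [8] let both loops share one Krylov subspace. Persson, Chen and Musco [18] proved error bounds for the resulting low-rank approximation, with the exponential as their main example, and observed large gains in experiments. This raises the question of how much can be gained by opening the black box. Must the two costs multiply?

The lower bounds we know of do not answer this. For the outer loop alone, the rate $1/\varepsilon$ is optimal for traces [13, 17, 23], and the rate $k/\varepsilon^{1/3}$ is optimal for low-rank approximation [24], following [1, 2, 7]. For the inner loop alone, Dereziński, Epperly and Meyer [12], building on [9], bound the cost of estimating $\operatorname{tr}f(A)$ from below by the degree needed to approximate $f$. Simchowitz, El Alaoui and Recht [22] show that the costs of the rank and of a small spectral gap multiply in principal component analysis. None of these results multiplies the cost of the accuracy $\varepsilon$ by the cost of applying $f$.

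We make two contributions. The first is a composition theorem that does not refer to any particular task.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $\beta\ge1$ and $n\ge(2\beta mN)^C$. There is a scalar $\alpha>0$ and, for each symmetric $B\in\mathbb R^{m\times m}$ with $\frac12I\preceq B\preceq I$, a random symmetric matrix $A$ of dimension at most $n$ and a random matrix $W$ with $m$ orthonormal columns, such that the following holds.*

*For every algorithm that makes $N$ adaptive unit queries $v_1,\dots,v_N$ to $A$, there is a simulator that accesses $B$ only through at most*
$$C\,\frac{N}{\sqrt\beta}\,\log^4 n$$
*matvecs. The two can be coupled so that, with probability at least $1-n^{-1/4}$:*

1. *$\|A\|_2\le1$ and $\|\alpha^{-1}\exp(\beta A)-WBW^{\mathsf T}\|_*\le n^{-1/4}$;*
2. *the simulator reproduces the algorithm's transcript, and hence its output, exactly;*
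3. *the simulator returns $W^{\mathsf T}[v_1\ \cdots\ v_N]$ with Frobenius error at most $n^{-1/4}$.*

On these matrices, a matvec with $A$ is thus worth about $1/\sqrt\beta$ of a matvec with $\exp(\beta A)$, however it is used. Our second contribution is the resulting complexity of the problems studied in [8, 18].

**Theorem 1.2.** *Fix $1\le p<\infty$. There are constants $C,\varepsilon_0>0$ such that the following holds for $\beta\ge1$, $k\ge1$, $0<\varepsilon\le\varepsilon_0$ and $n\ge(2\beta k/\varepsilon)^C$. Consider algorithms that succeed with probability at least $2/3$ on every symmetric $A$ of dimension at most $n$ with $\|A\|_2\le1$.*

1. *For any $\delta\in[1/n,\varepsilon]$, it is necessary and sufficient to use $\widetilde\Theta(\sqrt\beta\,k/\varepsilon^{1/3})$ matvecs to find $M$ of rank at most $k$ with*
$$\|e^{\beta A}-M\|_{(p)}\le(1+\varepsilon)\,\|e^{\beta A}-[\![e^{\beta A}]\!]_k\|_{(p)}+\delta\,\|e^{\beta A}\|_2 .$$
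2. *It is necessary and sufficient to use $\widetilde\Theta(\sqrt\beta/\varepsilon)$ matvecs to estimate $\operatorname{tr}e^{\beta A}$ to relative error $\varepsilon$.*

For $p=2$, the first guarantee has the form used in [18, Section 3.5].

Our hard matrix is a spiked Wigner matrix, as in [22], but the spike is now an unknown matrix $\Theta=I+O(\gamma)$ that encodes $B$. Because $\Theta$ is close to the identity, one query changes the hidden components of the algorithm's vectors only slightly. The simulator lets these changes accumulate symbolically and evaluates them only in directions where they have become large. This is reminiscent of the simulation of fractional quantum queries [10], although the argument is different.

**Remark.** The results concern worst-case inputs of polynomially large dimension, and they leave logarithmic factors undetermined. They are therefore consistent with the practical gains reported in [8, 18]. Theorem 4.3 covers other functions, including high powers and the Fermi–Dirac function.

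### 1.1 Notation

The spectral, Frobenius, nuclear and Schatten $p$-norms are $\|\cdot\|_2$, $\|\cdot\|_{\mathsf F}$, $\|\cdot\|_*$ and $\|\cdot\|_{(p)}$. A best rank-$k$ approximation of $M$ is $[\![M]\!]_k$. Tildes hide powers of $\log n$.

Algorithms may be randomized and adaptive. They work in exact arithmetic, and only matvecs are counted. A *transcript* consists of the random seed, the queries and the answers. In Sections 2 and 3 the queries are orthonormal, which Gram–Schmidt arranges without loss of generality.

Given $m$, $N$ and $\gamma\in(0,1]$, we write $O_*(x)$ for a quantity of norm at most $(2mN\gamma^{-1}\log n)^c\,x$, where $c$ is an absolute constant. We call $n$ *large* if $n\ge(2mN/\gamma)^C$ for a sufficiently large absolute constant $C$. Only finitely many values of $c$ occur, so for large $n$ every hidden factor is at most $n^{1/12}$.

An $n\times n$ *GOE matrix* $G$ is symmetric, with independent $\mathcal N(0,1/n)$ entries above the diagonal and $\mathcal N(0,2/n)$ entries on it. We use the following standard facts.

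* **Concentration** [11]. We have $\|G\|_2\le2+s$ with probability at least $1-2e^{-ns^2/4}$. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$.
* **Conditioning** [3, 6]. Suppose linear functionals of a Gaussian vector are revealed in turn, each chosen using the earlier values. The conditional law of the vector is the same as if the functionals had been fixed in advance.

## 2 Simulating matvecs with a spiked matrix

Let $\Theta\in\mathbb R^{m\times m}$ be symmetric with $\|\Theta-I\|_2\le\gamma$. Let $G$ be an $n\times n$ GOE matrix, let $U\in\mathbb R^{n\times m}$ be independent of $G$ with independent $\mathcal N(0,1/n)$ entries, and set
$$S=G+U\Theta U^{\mathsf T}.\tag{1}$$
We first describe what an algorithm sees when it queries $S$. We then split the resulting recurrence into two parts and use the splitting to build a simulator. Throughout, $n$ is large.

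### 2.1 The law of a run

For the queries $v_1,\dots,v_N$, define
$$V_t=[v_1\ \cdots\ v_t],\qquad P_t=I-V_tV_t^{\mathsf T},\qquad y_t=U^{\mathsf T}v_t,\qquad Y_t=U^{\mathsf T}V_t .$$
The *state* at time $t$ is the transcript of the first $t$ queries together with $Y_t$, which the algorithm does not see.

**Lemma 2.1.** *Put $X=\Theta Y_{t-1}$, $R=P_{t-1}SV_{t-1}$ and $\tau_t=(I+X^{\mathsf T}X)^{-1}R^{\mathsf T}v_t$. Given the state at time $t-1$,*
$$y_t\sim\mathcal N\big(X\tau_t,\ (I+XX^{\mathsf T})^{-1}/n\big).\tag{2}$$
*Given also $y_t$, and with $x=\Theta y_t$, we have independently*
$$v_t^{\mathsf T}Sv_t\sim\mathcal N(y_t^{\mathsf T}x,\ 2/n),\qquad P_tSv_t\sim\mathcal N\big(P_tR(I+X^{\mathsf T}X)^{-1}X^{\mathsf T}x,\ \nu P_t/n\big),\tag{3}$$
*where $\nu=1+x^{\mathsf T}x-x^{\mathsf T}X(I+X^{\mathsf T}X)^{-1}X^{\mathsf T}x\ge1$.*

*Proof.* At each step, reveal first $y_s=U^{\mathsf T}v_s$ and then $Sv_s=Gv_s+U\Theta y_s$. Given the past, each is linear in $(U,G)$. By the conditioning principle, we may treat $V=V_{t-1}$, $P=P_{t-1}$ and $X$ as fixed.

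The data are then equivalent to $V^{\mathsf T}U$, $V^{\mathsf T}GV$ and $R=PUX+PGV$. The five blocks $V^{\mathsf T}U$, $V^{\mathsf T}GV$, $PU$, $PGV$ and $PGP$ are independent. Hence $PGP$ keeps its original law and stays independent of $PU$.

In an orthonormal basis of $\operatorname{range}(P)$, each row $u$ of $PU$ is observed only through the corresponding row $r=X^{\mathsf T}u+\xi$ of $R$, where $\xi\sim\mathcal N(0,I/n)$. The rows are therefore conditionally independent Gaussians, with mean $X(I+X^{\mathsf T}X)^{-1}r$ and covariance $(I+XX^{\mathsf T})^{-1}/n$.

Take $v_t$ as the first basis vector. The first row gives (2). The other rows, the block $PGP$ and the identity $Sv_t=Gv_t+Ux$ give (3). ∎

The remaining component $V_{t-1}^{\mathsf T}Sv_t$ is known from earlier answers by symmetry. Observe that $\tau_t$ and (3) depend on $Y_t$ only through $Y_t^{\mathsf T}\Theta Y_t$ and $Y_t^{\mathsf T}\Theta^2Y_t$.

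Let $T$ be the strictly upper triangular $N\times N$ matrix with $\tau_t$ above the diagonal in column $t$. With $Y=Y_N$, equation (2) reads $Y=E+\Theta YT$, where $E$ is small noise. Set
$$D=\frac{T}{1+\gamma},\qquad K=D(I-D)^{-1},\qquad L=(1+\gamma)\Theta-I .$$
Then $\|L\|_2\le3\gamma$, and the recurrence becomes
$$Y=E(I+K)+LYK.\tag{4}$$
Lemma 3.2 will show that $\|D\|_2\le1$ with high probability, whatever the algorithm does.

### 2.2 Splitting the recurrence

If $\|K\|_2$ were well below $1/\gamma$, then (4) would keep $Y$ at the level of the noise. The next lemma achieves such a bound after removing a term of rank about $\gamma N$, and it does so online. The buffer in the proof is in the spirit of Frequent Directions [16], and the last step is the usual dyadic argument for triangular matrices [15].

**Lemma 2.2.** *Let $D\in\mathbb R^{N\times N}$ be strictly upper triangular with $\|D\|_2\le1$, let $K=D(I-D)^{-1}$, and let $\ell>0$. The entries of $K$ lie in $[-1,1]$, and*
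$$K=K_0+\sum_{i=1}^r a_iq_i^{\mathsf T},\qquad r\le N/\ell,\qquad \|K_0\|_2\le\sqrt2\,\ell\log_2(2N),$$
*with $K_0$ strictly upper triangular. There are times $t_1<\dots<t_r$ such that:*

1. *$a_i$ is a unit vector supported on $\{1,\dots,t_i\}$;*
2. *$q_i$ is supported on $\{t_i+1,\dots,N\}$ and has entries of magnitude at most $\sqrt N$;*
3. *the first $t$ columns of $D$ determine column $t$ of $K_0$, the entries $(q_i)_t$, and all pairs $(t_i,a_i)$ with $t_i\le t$.*

*Proof.* We have
$$I+K+K^{\mathsf T}=(I-D)^{-\mathsf T}(I-D^{\mathsf T}D)(I-D)^{-1}\succeq0,$$
and this matrix has unit diagonal. So there are unit vectors $g_1,\dots,g_N\in\mathbb R^N$ with $K_{st}=g_s^{\mathsf T}g_t$ for $s<t$. A Cholesky factorization produces $g_t$ from the first $t$ columns of $D$.

We maintain an $N\times N$ buffer, starting from $H_0=0$. At time $t$, put $g_t$ in column $t$ of $H_{t-1}$ to obtain $H_t'$. If $\|H_t'\|_2^2<\ell$, set $H_t=H_t'$. Otherwise, declare $t$ to be the next $t_i$ and remove a leading singular triple:
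$$H_t=H_t'-\sigma_iw_ia_i^{\mathsf T}=(I-w_iw_i^{\mathsf T})H_t' .$$
Since $H_t'H_t'^{\mathsf T}=H_{t-1}H_{t-1}^{\mathsf T}+g_tg_t^{\mathsf T}$, interlacing and induction give $\|H_t\|_2^2<\ell$ and $\sigma_i^2\le\ell+1$. Each insertion adds $1$ to the squared Frobenius norm, and each removal subtracts $\sigma_i^2\ge\ell$. Hence $r\le N/\ell$ and $\sigma_i^2\le N$.

Column $t$ of $K$ equals
$$H_{t-1}^{\mathsf T}g_t+\sum_{t_i<t}a_i\,\sigma_iw_i^{\mathsf T}g_t .$$
Take the first term as column $t$ of $K_0$, and set $(q_i)_t=\sigma_iw_i^{\mathsf T}g_t$ for $t>t_i$. Properties 1–3 follow.

It remains to bound $K_0$. If $\ell\le1$, the buffer is emptied at every step and $K_0=0$. Suppose $\ell>1$. Fix $s$ and a unit vector $x$ supported on $\{1,\dots,s\}$. For $t\ge s$, put
$$\eta_t=H_tx,\qquad \Psi_t=\eta_t^{\mathsf T}(2\ell I-H_tH_t^{\mathsf T})\eta_t\ge0 .$$
At a time $t>s$, the insertion leaves $\eta$ unchanged and lowers $\Psi$ by $(\eta_{t-1}^{\mathsf T}g_t)^2$. A removal lowers it by a further $(2\ell-\sigma_i^2)(w_i^{\mathsf T}\eta_{t-1})^2\ge0$, because $w_i$ is an eigenvector of $H_t'H_t'^{\mathsf T}$. Therefore
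$$\sum_{t>s}(x^{\mathsf T}K_0)_t^2=\sum_{t>s}(\eta_{t-1}^{\mathsf T}g_t)^2\le\Psi_s\le2\ell^2 .$$
So every block of $K_0$ whose row indices all precede its column indices has norm at most $\sqrt2\,\ell$. Repeated bisection of the index set writes $K_0$ as a sum of $\lceil\log_2N\rceil$ matrices, each made of such blocks on disjoint rows and columns. This gives the bound. ∎

### 2.3 The simulator

Fix $\ell=1/(9\gamma\log_2(2N))$, so that $\|L\|_2\|K_0\|_2\le1/2$, and let $J=\lceil\log_2n\rceil$. A matvec with $L$ costs one matvec with $\Theta$.

The simulator builds its own matrix $D$, with the associated $K$, $K_0$, $a_i$ and $Q=[q_1\ \cdots\ q_r]$. It stores noise vectors $E=[e_1\ e_2\ \cdots]$ and vectors $Z=[z_1\ z_2\ \cdots]$, where $z_i$ approximates $Ya_i$. In analogy with (4), its hidden matrix $Y$ is *defined*, one column at a time, by
$$Y=E(I+K)+L\,(YK_0+ZQ^{\mathsf T}).\tag{5}$$
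The simulator never computes $Y$. Restricting (5) to the first $t$ columns and iterating gives
$$Y_t=\sum_{j\ge0}L^j\big(E(I+K)+LZQ^{\mathsf T}\big)K_0^j.\tag{6}$$
Here and below, the matrices on the right are restricted to indices up to $t$. Only the $z_i$ with $t_i<t$ contribute. Define the truncations
$$\check Y_t=\sum_{j=0}^JL^jE(I+K)K_0^j,\qquad \hat Y_t=\sum_{j=0}^JL^{j+1}ZQ^{\mathsf T}K_0^j,$$
and, for $j=1,2$,
$$\Gamma_t^{(j)}=\hat Y_t^{\mathsf T}\Theta^j\hat Y_t+\hat Y_t^{\mathsf T}\Theta^j\check Y_t+\check Y_t^{\mathsf T}\Theta^j\hat Y_t .$$

Suppose the vectors $L^jz_i$ are stored for $j\le2J+3$. Then $\hat Y_t$, $\Theta\hat Y_t$ and $\Gamma_t^{(j)}$ require no further matvecs. Indeed, $\Theta$ is an affine function of $L$, and in the cross terms every power of $L$ can be moved onto $Z$. Moreover, $\check Y_ta$ can be computed for any one vector $a$ with $J$ matvecs by Horner's rule.

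> **Algorithm 1: Simulation of matvecs with $S$**
>
> **input:** Matvec access to $\Theta$. Parameters $n,N,\gamma$. An algorithm to be simulated.
> **output:** A transcript and the matrix $\hat Y_N$.
>
> For $t=1,\dots,N$:
> 1. Receive the query $v_t$. Form $R$ from the earlier answers and compute $\tilde\tau_t=(I+\Gamma^{(2)}_{t-1})^{-1}R^{\mathsf T}v_t$.
> 2. Put $\tilde\tau_t/(1+\gamma)$ in column $t$ of $D$. Abort if $\|D\|_2>1$. Otherwise update the splitting of Lemma 2.2.
> 3. Draw $e_t\sim\mathcal N\big(0,(I+\Theta\hat Y_{t-1}\hat Y_{t-1}^{\mathsf T}\Theta)^{-1}/n\big)$.
> 4. If $t=t_i$, compute $z_i=(\hat Y_t+\check Y_t)a_i$ and store $L^jz_i$ for $j\le2J+3$.
> 5. Answer the query by sampling (3), with $Y_t^{\mathsf T}\Theta^jY_t$ replaced by $\Gamma_t^{(j)}$ for $j=1,2$.
>
> Abort also if an inverse does not exist or a variance is negative.

Only step 4 uses matvecs. Their number is always at most $r(3J+3)=O(\gamma N\log^2n)$. This is also an upper bound on the rank of $\hat Y_N$.

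## 3 Error bounds

The answers carry Gaussian noise of standard deviation about $n^{-1/2}$ in each new direction. In Section 3.1 we show that the simulator computes their parameters to accuracy $O_*(1/n)$, far below this noise. In Section 3.2 we show that $T$ is nearly a contraction in a true run. Section 3.3 combines the two results.

### 3.1 Structural bounds

**Lemma 3.1.** *Suppose that Algorithm 1 has drawn $e_1,\dots,e_t$, each of norm at most $\sqrt{m/n}\,\log n$, and that the matrix defined by (5) satisfies $\|Y_t\|_2\le2$. Then:*

1. *$z_i=Y_ta_i+O_*(1/n)$ whenever $t_i\le t$;*
2. *$\hat Y_t=Y_t+O_*(n^{-1/2})$, and $\Gamma_t^{(j)}=Y_t^{\mathsf T}\Theta^jY_t+O_*(1/n)$ for $j=1,2$;*
3. *if $e_{t+1}$ is drawn, then $y_{t+1}-e_{t+1}$ is determined beforehand and equals $\Theta Y_t\tilde\tau_{t+1}+O_*(1/n)$.*

*Proof.* Lemma 2.2 gives $\|I+K\|_2\le N$ and $\|Q\|_2\le N^{3/2}$. Since $\|L\|_2\|K_0\|_2\le1/2$, the tail of (6) satisfies
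$$\|Y_s-\hat Y_s-\check Y_s\|_2\le n^{-1}\big(N\|E\|_2+3N^{3/2}\|Z\|_2\big),\qquad s\le t,\tag{7}$$
where $Z$ contains the $z_i$ with $t_i<s$. If those vectors have norm at most $3$, the right side is $O_*(1/n)$. A vector $z_i$ created at time $s$ is then within $O_*(1/n)$ of $Y_sa_i$, so it too has norm at most $3$. Induction proves part 1, with an error bound that does not grow with $s$.

We also have $\|\check Y_t\|_2\le2N\|E\|_2=O_*(n^{-1/2})$. Together with (7), this proves the first claim of part 2. The term omitted from $\Gamma_t^{(j)}$ is $\check Y_t^{\mathsf T}\Theta^j\check Y_t=O_*(1/n)$, which proves the second.

For part 3, the matrices $K$ and $K_0$ are strictly upper triangular. Hence $e_{t+1}$ enters column $t+1$ of (5) only as an additive term. Put $\Delta=\sum_i(z_i-Ya_i)q_i^{\mathsf T}$, so that (5) reads $Y=E(I+K)+LYK+L\Delta$. Multiplying on the right by $I-D$ gives
$$Y=E+(1+\gamma)\Theta YD+L\Delta(I-D).$$
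The first $t+1$ columns of $\Delta$ involve only indices with $t_i\le t$, so they are $O_*(1/n)$ by part 1. Column $t+1$ of the last identity is the claim. ∎

### 3.2 Probabilistic bounds

**Lemma 3.2.** *In a true run on $S$, with probability $1-O_*(1/n)$,*
$$\|Y_N\|_2\le2,\qquad\|SV_N\|_2\le11,\qquad\|T\|_2\le1+\gamma/2.\tag{8}$$

*Proof.* Every estimate below fails with probability $O_*(1/n)$. By concentration, $\|U\|_2\le2$ and $\|G\|_2\le3$. Thus $\|S\|_2\le11$, and the first two bounds follow.

With $X$ and $R$ as in Lemma 2.1,
$$(I+X^{\mathsf T}X)\tau_t=R^{\mathsf T}v_t=V_{t-1}^{\mathsf T}Gv_t+X^{\mathsf T}y_t .$$
Hence, by (2),
$$\tau_t=V_{t-1}^{\mathsf T}Gv_t+X^{\mathsf T}(y_t-X\tau_t)=V_{t-1}^{\mathsf T}Gv_t+O_*(n^{-1/2}).$$

Let $\Xi$ have columns $\xi_s=P_sGv_s$. The $(s,t)$ entry of $\Xi^{\mathsf T}V_N$ is $v_s^{\mathsf T}Gv_t$ if $s<t$, and zero otherwise. So $T=\Xi^{\mathsf T}V_N+O_*(n^{-1/2})$.

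Condition on $U$, the seed and $Gv_1,\dots,Gv_{s-1}$. This fixes $v_s$ and $\xi_1,\dots,\xi_{s-1}$, while $\xi_s\sim\mathcal N(0,P_s/n)$. It follows that $\Xi^{\mathsf T}\Xi=I+O_*(n^{-1/2})$. Therefore $\|T\|_2\le1+O_*(n^{-1/2})\le1+\gamma/2$. ∎

### 3.3 Error bounds for the simulator

**Theorem 3.3.** *Let $\|\Theta-I\|_2\le\gamma$ and let $n$ be large. For every algorithm that makes $N$ queries, Algorithm 1 uses $O(\gamma N\log^2n)$ matvecs with $\Theta$. It can be coupled with a true run on $S$ so that, with probability $1-O_*(n^{-1/2})$, the transcripts agree and*
$$\hat Y_N=U^{\mathsf T}V_N+O_*(n^{-1/2}).$$

*Proof.* Consider two Gaussians supported on a common subspace, on which $\Sigma_1\succeq I/(17n)$. The formula for their relative entropy and Pinsker's inequality give
$$d_{\rm TV}\big(\mathcal N(\mu_1,\Sigma_1),\mathcal N(\mu_2,\Sigma_2)\big)=O\big(\sqrt n\,\|\mu_1-\mu_2\|_2+n\|\Sigma_1-\Sigma_2\|_{\mathsf F}\big).\tag{9}$$

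Generate the true state by Lemma 2.1, and the simulated state by Algorithm 1 and (5). At each step, maximally couple first $y_t$ and then the answer. Declare failure, and continue independently, as soon as one of the following occurs:

* the two states differ;
* the part of the true run determined so far violates (8);
* some $e_t$ has norm greater than $\sqrt{m/n}\,\log n$.

The second event has probability $O_*(1/n)$ by Lemma 3.2. So does the third, because each $e_t$ has covariance at most $I/n$.

Suppose no failure has occurred before $y_t$ is drawn. The vectors $\tau_1,\dots,\tau_t$ are already determined. By Lemma 3.1(2), $\tilde\tau_s=\tau_s+O_*(1/n)$ for all $s\le t$. Hence $\|D\|_2\le1$, and the simulator does not abort.

By Lemma 3.1(3), the simulated $y_t$ is conditionally Gaussian, with mean within $O_*(1/n)$ of the mean in (2). By Lemma 3.1(2), the two $m\times m$ covariances differ by $O_*(n^{-3/2})$. Since $\|X\|_2\le4$, inequality (9) applies. The two copies of $y_t$ therefore differ with probability $O_*(n^{-1/2})$.

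If there is still no failure, apply Lemma 3.1(2) at time $t$. The means in (3) and the scalar $\nu$ are computed with error $O_*(1/n)$. As $\|P_t\|_{\mathsf F}\le\sqrt n$, inequality (9) shows that the answers differ with probability $O_*(n^{-1/2})$.

Sum these probabilities over $t$. Finally, draw $(U,G)$ from its conditional law given the final true state. When no failure occurs, Lemma 3.1(2) gives the bound on $\hat Y_N$. ∎

## 4 Lower bounds for matrix functions

### 4.1 Hiding a matrix inside a matrix function

An eigenvalue $\theta>1$ of $\Theta$ creates an outlying eigenvalue of $S$ near $\theta+1/\theta$; see [4]. We need a quantitative matrix version of this fact. We also need to know that an algorithm can overlap with $U$ only through the outliers. Both lemmas are proved in Appendix A. They assume that $n$ is large and that
$$(1+\gamma/4)I\preceq\Theta\preceq(1+\gamma)I.\tag{10}$$
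Let $\Pi$ be the spectral projector of $S$ for its $m$ largest eigenvalues.

**Lemma 4.1.** *There is a random $W\in\mathbb R^{n\times m}$ with orthonormal columns such that, with probability $1-O_*(1/n)$,*
$$SW=W(\Theta+\Theta^{-1})+O_*(n^{-1/2}),\qquad U^{\mathsf T}W=(I-\Theta^{-2})^{1/2}+O_*(n^{-1/2}).$$

**Lemma 4.2.** *Let $v$ be a unit vector determined by $S$ and an independent seed. With probability $1-O_*(n^{-1/3})$, we have $U^{\mathsf T}(I-\Pi)v=O_*(n^{-1/3})$.*

Let $\mathbb D=\{s\in\mathbb C:|s-3/4|\le1/2\}$. For a function analytic on $\mathbb D$, its *Taylor polynomial* will mean the one of degree $J=\lceil\log_2n\rceil$ about $3/4$. By Cauchy's estimates, its error on $[1/2,1]$ is at most $1/n$ times the maximum modulus of the function on $\mathbb D$.

We call $F:\mathbb R\to\mathbb R$ an *edge function at scale* $u_0\in(0,1/4]$ if:

* (a) $F$ is Lipschitz with constant at most $10\log n/u_0$;
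* (b) $|F(x)|\le n^{-2}$ for $|x|\le2+n^{-1/3}$;
* (c) there is a function $u$, analytic on $\mathbb D$ and real on the real axis, with $|u-u_0|\le u_0/2$ on $\mathbb D$ and $F(2+u(s))=s$ for $s\in[1/2,1]$.

**Theorem 4.3.** *Let $F$ be an edge function at scale $u_0$, let $\gamma=2\sqrt{u_0}$, and let $n$ be large. There is a polynomial $\phi$ with the following property. For $\frac12I\preceq B\preceq I$, form $S$ and $W$ from $\Theta=\phi(B)$. Every algorithm that makes $N$ unit queries to $S$ has a simulator that makes $O(\gamma N\log^3n)$ matvecs with $B$. With probability at least $1-n^{-1/4}$, conclusions 2 and 3 of Theorem 1.1 hold, and*
$$\|S\|_2\le11,\qquad\|F(S)-WBW^{\mathsf T}\|_*\le n^{-1/4}.\tag{11}$$

*Proof.* Define
$$\theta(s)=1+\frac{u(s)}2+\sqrt{u(s)\big(1+u(s)/4\big)},$$
so that $\theta+1/\theta=2+u$. On $\mathbb D$, the arguments of $u$ and of $1+u/4$ are at most $\pi/6$ in magnitude. Hence $\theta$ is analytic there, with $|\theta|\le2$ and $\operatorname{Re}\theta\ge1+0.3\gamma$. On $[1/2,1]$ we have $0.35\gamma\le\theta-1\le0.83\gamma$. The function $(1-\theta^{-2})^{-1/2}$ is also analytic on $\mathbb D$, and it is $O(\gamma^{-1/2})$ there.

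Let $\phi$ and $\psi$ be the Taylor polynomials of $\theta$ and $(1-\theta^{-2})^{-1/2}$. Then $\Theta=\phi(B)$ satisfies (10), and
$$F(\Theta+\Theta^{-1})=B+O_*(1/n),\qquad\psi(B)=(I-\Theta^{-2})^{-1/2}+O_*(1/n).$$

We now work on the event that $\|G\|_2\le2+n^{-1/3}$, that $\|U\|_2\le2$, and that the conclusions of Theorem 3.3, Lemma 4.1 and Lemma 4.2 (for each query) hold. Its probability is $1-O_*(n^{-1/3})\ge1-n^{-1/4}$. On this event $\|S\|_2\le11$.

For symmetric $\Lambda$, comparing entries in the eigenbases of $S$ and $\Lambda$ shows that
$$\|F(S)W-WF(\Lambda)\|_{\mathsf F}\le\operatorname{Lip}(F)\,\|SW-W\Lambda\|_{\mathsf F}.$$
With $\Lambda=\Theta+\Theta^{-1}$, Lemma 4.1 gives
$$F(S)W=WB+O_*(n^{-1/2}).\tag{12}$$

The matrix $S-G$ is positive semidefinite of rank $m$. So all but the $m$ largest eigenvalues of $S$ lie in $[-\|G\|_2,\|G\|_2]$, and (b) gives $\|F(S)(I-\Pi)\|_*\le1/n$. Multiply (12) by $I-\Pi$ and use $\|B^{-1}\|_2\le2$ to get $(I-\Pi)W=O_*(n^{-1/2})$. Since $\Pi$ and $WW^{\mathsf T}$ are projectors of equal rank,
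$$\Pi=WW^{\mathsf T}+O_*(n^{-1/2}).\tag{13}$$
By (a) and (b), $F(S)=O_*(1)$. Thus (12) and (13) show that $F(S)\Pi-WBW^{\mathsf T}=O_*(n^{-1/2})$. This matrix has rank at most $2m$, which proves (11).

The simulator orthonormalizes the queries and runs Algorithm 1, paying $J$ matvecs with $B$ for each matvec with $\Theta$. By Theorem 3.3, Lemma 4.2, (13) and Lemma 4.1,
$$\hat Y_N=U^{\mathsf T}\Pi V_N+O_*(n^{-1/3})=(I-\Theta^{-2})^{1/2}\,W^{\mathsf T}V_N+O_*(n^{-1/3}).$$
Hence $\psi(B)\hat Y_N=W^{\mathsf T}V_N+O_*(n^{-1/3})$. Computing it takes $J\operatorname{rank}(\hat Y_N)=O(\gamma N\log^3n)$ matvecs. The original queries are known unit combinations of the columns of $V_N$, so conclusion 3 follows. ∎

**Remark.** For $b\ge80\log n$ and large $n$, the following are also edge functions, with $\gamma=O(\sqrt{\log n/b})$.

* The capped power $F(x)=\min\{2,((x+3)_+/(5+u_0))^b\}$, with $u_0=20\log n/b$ and $u(s)=(5+u_0)s^{1/b}-5$.
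* The Fermi–Dirac function $F(x)=4/(1+e^{-b(x-2-u_0)})$, with $u_0=3\log n/b$ and $u(s)=u_0+b^{-1}\log(s/(4-s))$.

### 4.2 The matrix exponential

We first record a *direct embedding*, valid for every $\beta\ge1$. Let $\phi_0$ be the Taylor polynomial of $\log s$, and take
$$A=\phi_0(B)/\beta,\qquad W=I,\qquad\alpha=1.\tag{14}$$
Since $|\log s|\le2$ on $\mathbb D$, we have $\|A\|_2\le1$ and $\|e^{\beta A}-B\|_*=O(m/n)$. A matvec with $A$ is computed exactly from $J$ matvecs with $B$.

*Proof of Theorem 1.1.* If $\beta<132\log n$, use (14). Its cost is $NJ=O(N\beta^{-1/2}\log^{3/2}n)$.

Otherwise, put $b=\beta/11$ and $u_0=3\log n/b\le1/4$, and let
$$F(x)=\min\{2,\ e^{b(x-2-u_0)}\}.$$
Here $1/\gamma\le\sqrt\beta$, so $n$ is large. The function $F$ is $2b$-Lipschitz, which gives (a). Condition (b) holds because $e^{bn^{-1/3}}n^{-3}\le n^{-2}$. Condition (c) holds with $u(s)=u_0+b^{-1}\log s$.

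Apply Theorem 4.3, and set $A=S/11$ and $\alpha=e^{b(2+u_0)}$. By (11), $\|A\|_2\le1$ and $\|F(S)\|_2<2$. No eigenvalue of $S$ reaches the cap in $F$, so $F(S)=\alpha^{-1}e^{\beta A}$. The cost is $O(\gamma N\log^3n)=O(N\beta^{-1/2}\log^{7/2}n)$. ∎

### 4.3 Low-rank approximation and trace estimation

We need lower bounds for the outer loop on well-conditioned matrices. The first is due to Zhang et al. It is obtained by conditioning their shifted Wishart matrix on the spectral event of their Lemma 5.2.

**Lemma 4.4** ([24, Theorem 4.6 and Section 5]). *Fix $1\le p<\infty$. For all sufficiently small $\varepsilon$ and all $k\ge1$, there is a dimension $m=\Theta(k\varepsilon^{-1/3})$, with $m\ge100k$, and a random $m\times m$ matrix $\frac12I\preceq B\preceq I$ with the following property. An algorithm that makes at most $m/100$ matvecs has probability less than $1/2$ of finding a rank-$k$ orthogonal projector $P$ with*
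$$\|(I-P)B\|_{(p)}\le(1+\varepsilon)\|B-[\![B]\!]_k\|_{(p)} .$$

The second is the Wigner argument of [13, 23], whose short proof we include.

**Lemma 4.5.** *Let $B=\frac34I+\frac1{12}G_m$, where $G_m$ is an $m\times m$ GOE matrix. Then $\frac12I\preceq B\preceq I$ with probability at least $1-2e^{-m/4}$. An algorithm that makes $q\le m/2$ matvecs estimates $\operatorname{tr}B$ to within $1/50$ with probability at most $1/5$.*

*Proof.* The first claim is the concentration bound. Given the transcript, the compression of $G_m$ to the complement of the queries keeps its original law. So $\operatorname{tr}G_m$ is conditionally Gaussian with variance at least $2(m-q)/m\ge1$. It lies in a given interval of length $24/50$ with probability less than $1/5$. ∎

*Proof of Theorem 1.2.*

**Upper bounds.** With $O(\sqrt\beta\log n)$ matvecs and probability $0.99$, the Lanczos method finds $\mu$ with $\lambda_{\max}\le\mu\le\lambda_{\max}+1/\beta$ [14]. By [21, Theorem 4.1], there is a polynomial $\pi$ of degree $O(\sqrt\beta\log n)$ with
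$$0\le\pi(x)-e^{\beta(x-\mu)}\le2n^{-3}\qquad\text{on }[-1,\mu].$$
Thus $\pi(A)$ is positive semidefinite. It is within $2n^{-2}$ in the nuclear norm of $e^{\beta(A-\mu I)}$, whose spectral norm is at least $1/e$.

With probability $0.9$, a $(1+\varepsilon)$-optimal rank-$k$ approximation of $\pi(A)$ in the Schatten $p$-norm is found from $\widetilde O(k\varepsilon^{-1/3})$ matvecs with $\pi(A)$ [1, Theorem 5.1]. With the same probability, Hutch++ estimates $\operatorname{tr}\pi(A)$ to relative error $\varepsilon/2$ from $O(1/\varepsilon)$ matvecs [17]. Multiplying the results by $e^{\beta\mu}$ gives both guarantees.

**Lower bound for low-rank approximation.** Take $m$ and $B$ from Lemma 4.4 with accuracy $4\varepsilon$. Suppose an algorithm solves problem 1 with $N$ matvecs. We may assume $N\le\sqrt\beta\,m$, since otherwise the bound holds. Then $n$ is big enough for Theorem 1.1 with $N+k$ queries.

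Let $\Phi$ have $k$ orthonormal columns whose span contains the range of the output $M$. Append these columns to the queries and apply Theorem 1.1. The simulator obtains $\hat\Phi$ with $\|\hat\Phi-W^{\mathsf T}\Phi\|_{\mathsf F}\le n^{-1/4}$. It returns a rank-$k$ orthogonal projector $P$ with $P\hat\Phi=\hat\Phi$.

Write $\mathrm{opt}=\|B-[\![B]\!]_k\|_{(p)}$, which lies in $[1/2,m]$. With probability at least $1/2$, the algorithm and the coupling both succeed. Conclusion 1 of Theorem 1.1 then gives
$$\|WBW^{\mathsf T}-M/\alpha\|_{(p)}\le(1+\varepsilon)\,\mathrm{opt}+\varepsilon+4n^{-1/4}.$$
In particular, $\|M/\alpha\|_2=O(m)$. Since $M=\Phi\Phi^{\mathsf T}M$ and $(I-P)\hat\Phi=0$, the matrix $(I-P)W^{\mathsf T}MW/\alpha$ has nuclear norm $O(m^2n^{-1/4})$. Multiplying the error by $(I-P)W^{\mathsf T}$ on the left and by $W$ on the right, we obtain
$$\|(I-P)B\|_{(p)}\le(1+\varepsilon)\,\mathrm{opt}+\varepsilon+O(m^2n^{-1/4})\le(1+4\varepsilon)\,\mathrm{opt}.$$
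Lemma 4.4 now implies
$$C(N+k)\,\beta^{-1/2}\log^4n>m/100 .$$

The same reduction applies to the direct embedding (14), where $\Phi$ need not be queried. It gives $NJ>m/100\ge k$, so $N+k=O(N\log n)$. Therefore
$$N=\Omega\!\left(\frac{\sqrt\beta\,k}{\varepsilon^{1/3}\log^5n}\right).$$

**Lower bound for the trace.** Take $m=\lfloor1/(100\varepsilon)\rfloor$ and $B$ from Lemma 4.5. Again we may assume $N\le\sqrt\beta\,m$. Run the simulator of Theorem 1.1, whose query bound holds for every $B$, and divide the algorithm's estimate by $\alpha$.

With probability at least $1/2$, we have $\frac12I\preceq B\preceq I$, and the algorithm and the coupling both succeed. The result is then within $\varepsilon m+2n^{-1/4}\le1/50$ of $\operatorname{tr}B$. Lemma 4.5 gives $CN\beta^{-1/2}\log^4n>m/2$, that is,
$$N=\Omega\!\left(\frac{\sqrt\beta}{\varepsilon\log^4n}\right).\qquad∎$$

## 5 Conclusion

For the matrix exponential, the costs of the inner and outer loops multiply in the worst case. This determines the matvec complexity of low-rank approximation in every fixed Schatten norm, and of partition function estimation, up to logarithmic factors. It contrasts with operator monotone functions, for which the inner loop can be removed. Any polynomial saving from a Krylov-aware method for these problems must come from additional structure in the input, or from small dimension.

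Three questions remain open. We have not determined the logarithmic factors. Our construction places $B$ at an edge of the spectrum, so it does not give tight bounds for filters concentrated in the interior. Finally, we do not know the smallest dimension at which the two costs begin to multiply.

## Appendix A. Proofs of Lemma 4.1 and Lemma 4.2

*Proof of Lemma 4.1.* We reduce the spiked matrix to block tridiagonal form, as in [5]. Let $d=\lceil8\log n/\gamma\rceil$, so that $\|\Theta^{-d}\|_2\le1/n$ by (10). Run $d$ steps of block Lanczos on $G$ from $U_0=U(U^{\mathsf T}U)^{-1/2}$, normalizing each block by its polar decomposition. This gives orthonormal blocks with
$$GU_j=U_{j-1}C_j+U_j\Delta_j+U_{j+1}C_{j+1},\qquad U_{-1}=0,$$
where each $C_j$ is positive semidefinite.

Given the earlier steps, $\Delta_j$ is distributed as an $m\times m$ principal block of $G$. The matrix $U_{j+1}C_{j+1}$ has independent $\mathcal N(0,1/n)$ entries in a basis of the complement of $U_0,\dots,U_j$, which has dimension $n-(j+1)m$. With probability $1-O_*(1/n)$, the matrices $\Delta_j$, $C_j-I$ and $U^{\mathsf T}U-I$ are therefore all $O_*(n^{-1/2})$. Since $U^{\mathsf T}U_j=0$ for $j\ge1$,
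$$SU_0=U_0\Theta+U_1+O_*(n^{-1/2}),\qquad SU_j=U_{j-1}+U_{j+1}+O_*(n^{-1/2})\quad(1\le j<d).$$

Put $W_0=\sum_{j<d}U_j\Theta^{-j}$. Summing these relations gives
$$SW_0=W_0(\Theta+\Theta^{-1})-U_{d-1}\Theta^{-d}+U_d\Theta^{1-d}+O_*(n^{-1/2}).$$
The two boundary terms are $O(1/n)$. The matrix
$$W_0^{\mathsf T}W_0=(I-\Theta^{-2d})(I-\Theta^{-2})^{-1}\succeq I$$
commutes with $\Theta$. So $W=W_0(W_0^{\mathsf T}W_0)^{-1/2}$ satisfies the first claim. The second follows from $U^{\mathsf T}W=(U^{\mathsf T}U)^{1/2}(W_0^{\mathsf T}W_0)^{-1/2}$. ∎

*Proof of Lemma 4.2.* Fix a unit eigenvector $h$ of $\Theta$ with eigenvalue $\theta$. By (10), $\lambda=\theta+1/\theta\ge2+\gamma^2/32$.

If the $(m+1)$st largest eigenvalue of $S$ is at most $2+\gamma^2/64$, let $z\in\operatorname{range}(I-\Pi)$ solve $(\lambda I-S)z=(I-\Pi)v$. Otherwise let $z=0$. The second case has probability $O(1/n)$, since that eigenvalue is at most $\|G\|_2$. In both cases, $z$ is determined by $S$ and the seed, and $\|z\|_2\le64/\gamma^2$. In the first case, (1) gives
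$$v^{\mathsf T}(I-\Pi)Uh=z^{\mathsf T}(\lambda I-S)Uh=\theta^{-1}z^{\mathsf T}(U-GU\Theta)h-z^{\mathsf T}U\Theta(U^{\mathsf T}U-I)h.\tag{15}$$
The last term is $O_*(n^{-1/2})$ with probability $1-O_*(1/n)$.

For the other term, condition on $S$ and the seed. Then $U$ has density proportional to $e^{-\mathcal E(U)}$, where
$$\mathcal E(U)=\tfrac n2\|U\|_{\mathsf F}^2+\tfrac n4\|S-U\Theta U^{\mathsf T}\|_{\mathsf F}^2 .$$
Let $\partial$ denote the derivative in the direction $zh^{\mathsf T}$, which is now fixed. Direct calculation gives
$$\partial\mathcal E=n\,z^{\mathsf T}(U-GU\Theta)h,\qquad\partial^2\mathcal E\le n\|z\|_2^2\big(1+8\|U\|_2^2+2\|G\|_2\big).$$
The density is smooth and has Gaussian decay, so integration by parts gives $\mathbb E(\partial\mathcal E)^2=\mathbb E\,\partial^2\mathcal E$. Averaging over $S$ and the seed, we obtain
$$\mathbb E\big(z^{\mathsf T}(U-GU\Theta)h\big)^2=O_*(1/n).$$
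By Markov's inequality, (15) is $O_*(n^{-1/3})$ with probability $1-O_*(n^{-1/3})$. A union bound over an orthonormal eigenbasis of $\Theta$ completes the proof. ∎
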